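\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\wh}{\widehat}

\title{\bf Optimal measure quantization with signed weights:\\
a sharp smoothness threshold for existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a finite signed measure on $\R^N$ has a best approximation by $Q$
weighted Dirac masses, in the distance induced by a translation invariant negative
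definite kernel. Turinici proved existence for nonnegative weights, for coercive kernels
and for the Gaussian kernel, and left negative weights open. We first obtain existence
for any compact set of weights, of any signs, assuming only that the second differences
of the kernel vanish at infinity. For free real weights and isotropic kernels we find a
necessary and sufficient condition: optimal quantizers exist for all targets if and only
if the kernel is \emph{not} of class $C^4$. Existence therefore holds for every energy
distance and fails for every smoothed Huber-energy distance. For Mat\'ern kernels it
holds exactly when $\nu\le2$. In dimension $N\ge3$ the failure reaches probability laws:
under a wide Gaussian or Huber-energy kernel, the standard normal law has no optimal
quantizer with $N+2$ real weights, and negative weights strictly improve on nonnegative
ones.
\end{abstract}

\section{Introduction}
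\subsection{Motivation}

To quantize a finite signed measure $\eta$ on $\R^N$ is to replace it by a measure
$\delta_{\alpha,X}=\sum_{q=1}^Q\alpha_q\delta_{x_q}$ of the same mass, as close to
$\eta$ as possible. We measure closeness with the distance induced by a negative definite
kernel $h$, also known as the maximum mean discrepancy. The first question about this
problem is whether its infimum is attained.

Turinici \cite{Tur} proved that it is in three situations, all with $\alpha_q\ge0$:
fixed weights and a ``measure coercive'' kernel, variable weights under additional bounds
on the kernel, and the Gaussian kernel. The appendix of \cite{Tur} leaves two questions
open. One is existence when weights may be negative, which is the natural setting for a
signed target. The other is whether the quantization of a positive measure remains
positive when the nodes move freely.

Negative weights create two difficulties. A group of nodes whose weights cancel can go to
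infinity at no cost, so coercivity is lost. Nodes can also collide while their weights
blow up, producing derivatives of Dirac masses in the limit. We resolve both for kernels
$h(x,y)=\psi(x-y)$.

\begin{itemize}
\item Proposition~\ref{prop:compact} gives existence for every compact set of weights,
regardless of signs and of whether $\psi$ is bounded. It contains the existence results
of \cite{Tur} for the Huber-energy and Gaussian kernels.
\item Proposition~\ref{prop:main}, our main result, treats free real weights. For an
isotropic kernel, existence for all targets is equivalent to $\psi\notin C^4$.
\item Proposition~\ref{prop:proba} shows that, for smooth kernels such as the Gaussian
and for $N\ge3$, both existence and positivity can fail for a normal target.
\end{itemize}

The statements are in Sections~\ref{sec:existence} and~\ref{sec:further}. Standard tools
are recalled in Appendix~\ref{app:tools}, and the proofs are in
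Appendix~\ref{app:proofs}.

\subsection{Relationship with the literature}

\subsubsection{Quantization with nonnegative weights}

The closest work is \cite{Tur}. Its abstract results also allow kernels that are not
translation invariant or that contain a quadratic term, and we do not treat those. For
power kernels and equal weights, Fornasier and H\"utter \cite{FH} studied minimizers and
their consistency through the Fourier representation that we also use. Sharp rates are
proved in \cite{CFFM}. Our splitting of a minimizing sequence into clusters follows the
concentration-compactness idea of Lions \cite{Lions}.

\subsubsection{Real weights and free nodes}

Algorithms that optimize real weights together with the nodes are proposed in
\cite{BSM,MP}. The existence and positivity results that we know for this problem are
one-dimensional and concern positive targets; see \cite{BLW,KKS}. Recently Logarajah,
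Knoblauch and Sharrock \cite{LKS} showed that, for extended totally positive kernels on
the line and probability targets, stationary configurations with unconstrained weights
have positive weights. Proposition~\ref{prop:proba} exhibits a different behavior for
$N\ge3$. Its proof uses the link between wide kernels and polynomial cubature
(cf.\ \cite{KS}). It is related to the classical bound of $2N$ nodes for cubature
formulas of degree three for a centrally symmetric law \cite{Mol}.

Collisions are a familiar obstruction in nonlinear approximation, for instance for
tensors of low rank \cite{dSL}. The nearest precedent for Proposition~\ref{prop:main} is
due to Chui, Smith and Ward \cite{CSW}. They proved that the best $L^2[0,1]$ free-knot
spline approximants of a continuous function are continuous, and that some smooth
function has no $C^2$ best approximant. The principle that optimality excludes some
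collisions but not others is thus already present in their work. To our knowledge, the
criterion $\psi\notin C^4$ is new.

\section{Existence of the optimal measure quantizer}\label{sec:existence}

\subsection{Notations}

A \emph{kernel} is a continuous even function $\psi:\R^N\to\R$ such that $\psi(0)=0$ and
$\sum_{i,j}\alpha_i\alpha_j\psi(x_i-x_j)\le0$ whenever $\sum_i\alpha_i=0$. By the
L\'evy--Khintchine theorem \cite{BF},
\begin{equation}\label{eq:LK}
\psi(x)=x^\top\Gamma x+\int|1-e^{ix\cdot\xi}|^2\,\Lambda(d\xi)
\end{equation}
for a unique positive semidefinite matrix $\Gamma$ and a unique symmetric positive
measure $\Lambda$ on $\R^N\setminus\{0\}$ with $\int\min(1,|\xi|^2)\,d\Lambda<\infty$.
All the kernels considered below have $\Gamma=0$.

A \emph{charge} is the sum of a finite signed measure and a real distribution with finite
support. We write $T(f)$ for the action of a charge $T$ on a function $f$, and we set
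\[
\wh T(\xi)=T(e^{i\xi\cdot}),\qquad
\|T\|^2=\int|\wh T|^2\,d\Lambda\in[0,\infty].
\]
The function $\wh T$ is continuous, and $\wh T(0)$ is the \emph{mass} of $T$. The
translate of $T$ by $z$ is $\delta_z*T$. The \emph{dipole} $D_{v,y}$ is the charge
$f\mapsto v\cdot\nabla f(y)$.

A \emph{target} of mass $m\in\R$ is a finite signed measure $\eta$ of mass $m$ with
$\|\eta-m\delta_0\|<\infty$. The measures considered in \cite{Tur} are those with
$\int\sqrt\psi\,d|\eta|<\infty$. They are targets, and the distance of \cite{Tur} between
two of them with the same mass is $\|\eta_1-\eta_2\|$; see Appendix~\ref{app:tools}.

Let $\Wcal_m=\{\alpha\in\R^Q:\sum_q\alpha_q=m\}$. Given a nonempty set
$\Acal\subset\Wcal_m$ of admissible weights, the quantization problem is
\begin{equation}\label{eq:P}
\inf\big\{\|\delta_{\alpha,X}-\eta\|:\ \alpha\in\Acal,\ X\in(\R^N)^Q\big\}.
\end{equation}
Nodes are allowed to coincide. The letters $c$ and $C$ denote positive constants that may
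change from line to line.

\subsection{Hypotheses on the kernel}

\begin{definition}[mixing and isotropic kernels]
A kernel $\psi$ is \textbf{mixing} if, for every $y\in\R^N$,
\[
\lim_{|x|\to\infty}\big(\psi(x+y)+\psi(x-y)-2\psi(x)\big)=0.
\]
It is \textbf{isotropic} if $\psi(x)=\varphi(|x|)$, where $\varphi(|\cdot|)$ is a kernel
on $\R^{\max(N,2)}$ and $\varphi(t)=o(t^2)$ as $t\to\infty$, and if $\Lambda$ has full
support.
\end{definition}

Full support is the usual condition under which the distance separates measures
(cf.\ \cite{SGFSL}). It ensures that $\|T\|=0$ only for the charge $T=0$.

\begin{lemma}\label{lem:spectral}
\begin{enumerate}
\item A kernel is mixing if and only if $\Gamma=0$ and
\begin{equation}\label{eq:RL}
\lim_{|x|\to\infty}\int e^{ix\cdot\xi}F(\xi)\,\Lambda(d\xi)=0
\quad\text{for every }F\in L^1(\Lambda).
\end{equation}
\item An isotropic kernel is mixing. It is of class $C^4$ if and only if
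$\int|\xi|^4\,d\Lambda<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof} See Section~\ref{pf:spectral}. \end{proof}

In particular, every kernel with $\Gamma=0$ and absolutely continuous $\Lambda$ is mixing.

\begin{example}\label{ex:mixture}
A \emph{Gaussian mixture} is a kernel $\psi(x)=\int_0^\infty(1-e^{-s|x|^2})\,\omega(ds)$,
where $\omega\neq0$ is a positive measure on $(0,\infty)$ with
$\int\min(1,s)\,d\omega<\infty$. Its measure $\Lambda$ has a positive, radially decreasing
density, and the kernel is isotropic. This class contains:
\begin{itemize}
\item the Gaussian kernels $1-e^{-|x|^2/2a^2}$, $a>0$;
\item the Huber-energy kernels $(a^2+|x|^2)^{r/2}-a^r$, $a\ge0$, $0<r<2$, for which
$\omega(ds)$ is proportional to $e^{-a^2s}s^{-1-r/2}ds$;
\item the Mat\'ern kernels of order $\nu>0$, for which $\Lambda(d\xi)$ is proportional to
$(1+|\xi|^2)^{-\nu-N/2}d\xi$.
\end{itemize}
\end{example}

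\subsection{Existence for bounded weights of any sign}

Translation invariance alone does not guarantee existence, even with one node and a
probability target.

\begin{example}
Take $N=Q=1$, $\psi(x)=2-\cos x-\cos(\sqrt2x)+\varepsilon(1-e^{-x^2})$ and
$\eta=(\delta_z+\delta_{-z})/2$ with $z=1.3$. Then $b_1=\cos z$ and $b_2=-\cos(\sqrt2z)$
are positive. Up to an additive constant, $\|\delta_x-\eta\|^2$ equals
\[
b_1(1-\cos x)+b_2\big(1+\cos(\sqrt2x)\big)
-\tfrac\varepsilon2\big(e^{-(x-z)^2}+e^{-(x+z)^2}\big).
\]
Since $|8p^2-(2q+1)^2|\ge1$ for all integers $p,q$, the first two terms add up to at least
$c/(1+x^2)$. For small $\varepsilon>0$ the whole expression is therefore positive. By
Kronecker's theorem its lower limit at infinity is $0$, so there is no minimizer.
\end{example}

For a mixing kernel, groups of nodes that move far apart stop interacting. The next lemma
says that they can then be brought back without increasing the error. It takes the place
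of coercivity.

\begin{lemma}\label{lem:recapture}
Let $R,T_1,\dots,T_p$ be charges of finite norm whose masses add up to zero. There are a
set $J\subset\{1,\dots,p\}$ and points $z_j$ such that
$R'=R+\sum_{j\in J}\delta_{z_j}*T_j$ has mass zero and
$\|R'\|^2\le\|R\|^2+\sum_{j=1}^p\|T_j\|^2$.
\end{lemma}
\begin{proof} See Section~\ref{pf:recapture}. \end{proof}

\begin{proposition}[Existence: compact sets of weights]\label{prop:compact}
Let $\psi$ be mixing, $Q\ge1$, and let $\eta$ be a target of mass $m$. Then
\eqref{eq:P} has a solution for every nonempty compact set $\Acal\subset\Wcal_m$.
\end{proposition}
\begin{proof} See Section~\ref{pf:compact}. \end{proof}

\begin{remark}
This covers fixed weights of arbitrary signs, variable nonnegative weights, and a budget
$\sum_q|\alpha_q|\le L$. It includes variable nonnegative weights for the Huber-energy
kernels with $1<r<2$, a case announced without proof in \cite{Tur}.
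\end{remark}

\subsection{Existence for free real weights}

We now take $\Acal=\Wcal_m$. As soon as $\int|\xi|^2d\Lambda<\infty$, the measures
$(\delta_{tv}-\delta_{-tv})/2t$ converge in norm to a dipole as $t\to0$, so the set of
quantizers is not closed. One might expect existence to fail from that point on. In fact
it persists for two more derivatives, because a dipole can be improved by separating it
into two nodes.

\begin{lemma}\label{lem:unfold}
Let $\psi$ be isotropic and not of class $C^4$. Let $\eta$ be a finite signed measure and
$T$ a real distribution with finite support such that $\|T-\eta\|<\infty$.
\begin{enumerate}
\item $T$ has the form $\sum_j(a_j\delta_{y_j}+D_{v_j,y_j})$, with distinct points $y_j$.
\item Suppose $v_1\ne0$, and let $T_t$ be obtained by replacing the term $j=1$ with
\[
\Big(\frac{a_1}2+\frac1{2t}\Big)\delta_{y_1+tv_1}
+\Big(\frac{a_1}2-\frac1{2t}\Big)\delta_{y_1-tv_1}.
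\]
Then $\|T_t-\eta\|<\|T-\eta\|$ for all sufficiently small $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof} See Section~\ref{pf:unfold}. \end{proof}

\begin{proposition}[Existence: the threshold for free real weights]\label{prop:main}
Let $\psi$ be an isotropic kernel on $\R^N$, $N\ge1$, and consider \eqref{eq:P} with
$\Acal=\Wcal_m$.
\begin{enumerate}
\item If $\psi\notin C^4$, there is a solution for every $Q\ge1$, every $m\in\R$ and every
target of mass $m$.
\item If $\psi\in C^4$, then for every $Q\ge2$ and every $m\in\R$ there is a target of
mass $m$, with a density in the Schwartz class, for which there is no solution.
\end{enumerate}
\end{proposition}
\begin{proof} See Sections~\ref{pf:main1} and~\ref{pf:main2}. \end{proof}

\begin{corollary}
With free real weights, existence for all targets and all $Q$ holds for the Huber-energy
kernel if and only if $a=0$. It holds for the Mat\'ern kernel if and only if $\nu\le2$.
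It fails for the Gaussian kernel.
\end{corollary}
\begin{proof}
These kernels are isotropic by Example~\ref{ex:mixture}. The function $|x|^r$, $0<r<2$, is
not $C^4$, whereas the kernels with $a>0$ are smooth. For the Mat\'ern kernel,
$\int|\xi|^4d\Lambda<\infty$ if and only if $\nu>2$.
\end{proof}

\begin{remark}
When $\Lambda$ is finite one may drop the mass constraint, as in \cite{BSM}.
Proposition~\ref{prop:main} remains true for that problem. In Section~\ref{pf:main1} take
$T=T_0$ instead of applying Lemma~\ref{lem:recapture}, and in Section~\ref{pf:main2}
remove the mass constraint on the parameters. Nothing else changes.
\end{remark}

\section{Further theoretical results: probability targets}\label{sec:further}

\subsection{Non-existence for symmetric laws}

The targets constructed for Proposition~\ref{prop:main} are signed measures. For smooth
kernels and $N\ge3$, non-existence also occurs for ordinary probability laws. The reason
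is that $N+2$ nodes can nearly reproduce the first three moments of a symmetric law only
by collapsing to a point.

\begin{lemma}\label{lem:rigid}
Let $N\ge3$. There are $\rho_0\in(0,1)$ and $C$, depending only on $N$, with the following
property. Let $\sigma$ be a signed measure supported on at most $N+2$ points, with
$\sigma(1)=1$, $\sigma(x_i)=0$ and $\sigma(x_ix_j)=\delta_{ij}$. Suppose that the tensor
$M_{ijk}=\sigma(x_ix_jx_k)$ has Euclidean norm $\rho\le\rho_0$. Then $\rho>0$, the measure
$\sigma$ has a negative weight, and its atoms satisfy $|x|\le C\rho$. Moreover, for every
smooth $f$,
\begin{equation}\label{eq:taylor}
\Big|\sigma(f)-f(0)-\tfrac12\Delta f(0)-\tfrac16M\cdot\nabla^3f(0)\Big|
\le C\rho^2\max_{4\le k\le N+1}\ \sup_{|x|\le C\rho}|\nabla^kf(x)|.
\end{equation}
\end{lemma}
\begin{proof} See Section~\ref{pf:rigid}. \end{proof}

\begin{proposition}[Non-existence: probability laws]\label{prop:proba}
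Let $N\ge3$, $Q=N+2$, and let $\psi$ be a Gaussian mixture of class $C^\infty$. Let $\mu$
be a probability law that is invariant under $x\mapsto-x$ and has identity covariance and
a finite fourth moment. Denote by $\mu_\tau$ its image under $x\mapsto\tau x$. There are
$c,C>0$ such that, for all sufficiently small $\tau>0$ and $\eta=\mu_\tau$:
\begin{enumerate}
\item problem \eqref{eq:P} with $\Acal=\Wcal_1$ has no solution;
\item its infimum is at most $C\tau^4$, whereas
$\|\delta_{\alpha,X}-\mu_\tau\|\ge c\tau^3$ for all $X$ and all nonnegative
$\alpha\in\Wcal_1$.
\end{enumerate}
\end{proposition}
\begin{proof} See Section~\ref{pf:proba}. \end{proof}

\subsection{Positivity of the quantization}

An example in \cite{Tur} produces a negative weight by confining the nodes to four
prescribed points. No such restriction is needed.

\begin{corollary}
Let $N\ge3$ and $Q=N+2$. Let $\eta$ be the standard normal law and $\psi$ a Gaussian or
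Huber-energy kernel with $a$ sufficiently large. With free real weights there is no
optimal quantizer. Under the constraint $\sum_q|\alpha_q|\le L$, with $L$ sufficiently
large, optimal quantizers exist and each of them has a negative weight.
\end{corollary}
\begin{proof}
Rescaling by $\tau=1/a$ reduces the problem to Proposition~\ref{prop:proba}. For small
$\tau$, some quantizer has error below $c\tau^3$. Take $L$ at least the $\ell^1$ norm of
its weights and apply Proposition~\ref{prop:compact}.
\end{proof}

\section{Conclusions}

For mixing kernels, escape of nodes to infinity never prevents existence when the weights
range over a compact set. With free real weights and an isotropic kernel, the only
obstruction is the collision of nodes, and it occurs for some target exactly when the
kernel is $C^4$. This characterization concerns the full class of signed targets. For
probability targets we have proved non-existence only for $C^\infty$ Gaussian mixtures and
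$N\ge3$. We have not decided whether optimal real weights for a probability target can be
negative under the energy distance $|x|^r$.

\appendix

\section{Appendix: Fourier representation and interpolation}\label{app:tools}

\paragraph{The distance.}
Suppose $\Gamma=0$, and let $e_x(\xi)=e^{ix\cdot\xi}-1$. By \eqref{eq:LK} and the symmetry
of $\Lambda$,
\[
\langle e_x,e_y\rangle_{L^2(\Lambda)}=\tfrac12\big(\psi(x)+\psi(y)-\psi(x-y)\big)=:k(x,y).
\]
If $\int\sqrt\psi\,d|\eta|<\infty$, then $\wh\eta-\wh\eta(0)=\int e_x\,\eta(dx)$ is a
Bochner integral in $L^2(\Lambda)$, so $\eta$ is a target. For two such measures of equal
mass, $\|\eta_1-\eta_2\|^2=\iint k\,d(\eta_1-\eta_2)\,d(\eta_1-\eta_2)$. This is the
squared distance of \cite{Tur}.

\paragraph{Decay of Fourier transforms.}
We use the following classical fact.
\begin{quote}
(F) Let $\theta$ be a finite positive measure such that $\wh\theta$ vanishes at infinity.
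Then $\wh{g\theta}$ vanishes at infinity for every $g\in L^1(\theta)$, uniformly for $g$
in a relatively compact subset of $L^1(\theta)$.
\end{quote}
Indeed, this is clear for a trigonometric polynomial $g$, such polynomials are dense in
$L^1(\theta)$, and $\sup|\wh{g\theta}|\le\|g\|_{L^1(\theta)}$.

\paragraph{Kergin interpolation.}
Let $X=(x_1,\dots,x_n)$ be points, not necessarily distinct, of a closed ball $B$, and let
$f\in C^{n-1}(B)$. By \cite{Ker,MM}, the polynomial
\[
K_Xf(x)=\sum_{k=0}^{n-1}\int_{\Delta_k}
\nabla^kf(s_0x_1+\dots+s_kx_{k+1})[x-x_1,\dots,x-x_k]\,ds_1\cdots ds_k
\]
agrees with $f$ at $x_1,\dots,x_n$. Here $\Delta_k=\{s_i\ge0,\ s_0+\dots+s_k=1\}$. The
formula shows that $K_Xf$ has degree less than $n$, and that its coefficients are bounded
by $C\|f\|_{C^{n-1}(B)}$ and depend continuously on $(X,f)$.

If $\sigma$ is a measure supported on these points and $n\le Q$, then
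$\sigma(f)=\sigma(K_Xf)$. Hence
\begin{equation}\label{eq:kergin}
|\sigma(f)|\le C(B,Q)\,|\sigma|_*\,\|f\|_{C^{Q-1}(B)},
\qquad |\sigma|_*:=\max_{|\beta|<Q}|\sigma(x^\beta)|.
\end{equation}
Extracting a subsequence along which the moments of degree less than $Q$ converge, we also
obtain:
\begin{quote}
(K) Let $\sigma^n$ be measures carried by at most $Q$ convergent nodes, with
$|\sigma^n|_*$ bounded. Along a subsequence, $\sigma^n(f)\to T(f)$ for every smooth $f$,
where $T$ is a distribution supported on the limit nodes. Moreover
$\wh{\sigma^n}\to\wh T$ locally uniformly.
\end{quote}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:spectral}}\label{pf:spectral}

\begin{proof}
\textbf{Item 1.} Let $\Lambda_y=|1-e^{iy\cdot\xi}|^2\Lambda$, which is a finite measure.
By \eqref{eq:LK},
\[
\psi(x+y)+\psi(x-y)-2\psi(x)=2y^\top\Gamma y+2\wh{\Lambda_y}(x).
\]
The stated conditions therefore imply mixing.

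Conversely, let $\psi$ be mixing. A finite measure whose Fourier transform vanishes at
infinity has no atom at $0$. Applying this to $(y^\top\Gamma y)\delta_0+\Lambda_y$ gives
$\Gamma=0$. By (F) for $\Lambda_y$, property \eqref{eq:RL} holds when $F$ vanishes outside
$\{\xi:y\cdot\xi\notin2\pi\mathbb Z\}$. For $y\in\mathbb Q^N$ these sets cover
$\R^N\setminus\{0\}$, so every $F\in L^1(\Lambda)$ is an $L^1$-convergent sum of such
functions.

\textbf{Item 2.} Apply \eqref{eq:LK} in dimension $\max(N,2)$. The growth condition gives
$\Gamma=0$, and by uniqueness the measure is rotation invariant. Projecting on the first
coordinate if $N=1$, we obtain
\begin{equation}\label{eq:polar}
\int F\,d\Lambda=\int_0^\infty\!\!\int F(su)\,\theta(du)\,\lambda(ds),
\qquad\int\min(1,s^2)\,d\lambda<\infty.
\end{equation}
Here $\lambda$ is a measure on $(0,\infty)$, and $\theta$ is the uniform law on the unit
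sphere if $N\ge2$ and the arcsine law on $[-1,1]$ if $N=1$. In both cases $\wh\theta$
vanishes at infinity, and no nonzero homogeneous polynomial vanishes $\theta$-almost
everywhere. Property \eqref{eq:RL} follows from (F) and dominated convergence in $s$.

If $\int|\xi|^4d\Lambda<\infty$, differentiation of \eqref{eq:LK} shows that
$\psi\in C^4$. If $\psi\in C^4$, then, since $\psi$ is even,
\[
\int|1-e^{ix\cdot\xi}|^4\,d\Lambda=4\psi(x)-\psi(2x)=O(|x|^4)\quad\text{as }x\to0.
\]
Fatou's lemma along the coordinate axes gives $\int|\xi|^4d\Lambda<\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recapture}}\label{pf:recapture}

\begin{proof}
We argue by induction on $p$. If $R$ has mass zero, which is the case when $p=0$, take
$J=\emptyset$. Otherwise some $T_j$ has a mass of the opposite sign. By continuity,
$\operatorname{Re}(\wh{T_j}\overline{\wh R})\le0$ on a cube $[-\varepsilon,\varepsilon]^N$.
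Let $\chi$ be the Fej\'er probability density with
$\wh\chi(\xi)=\prod_i(1-|\xi_i|/\varepsilon)_+$. By Fubini's theorem,
\[
\int\|R+\delta_z*T_j\|^2\chi(z)\,dz
=\|R\|^2+\|T_j\|^2+2\int\wh\chi\,\operatorname{Re}(\wh{T_j}\overline{\wh R})\,d\Lambda
\le\|R\|^2+\|T_j\|^2.
\]
Hence $\|R+\delta_{z_j}*T_j\|^2\le\|R\|^2+\|T_j\|^2$ for some $z_j$. Apply the induction
hypothesis to $R+\delta_{z_j}*T_j$ and the $p-1$ remaining charges.
\end{proof}

\subsection{Decomposition into clusters}\label{pf:clusters}

Consider a sequence $\sigma^n=\delta_{\alpha^n,X^n}$. After extraction, each sequence
$x^n_q$ and each difference $x^n_q-x^n_{q'}$ either converges or tends to infinity. Let
$I_0$ be the set, possibly empty, of indices of convergent nodes. Partition the other
indices into classes $I_1,\dots,I_p$, where $q$ and $q'$ are in the same class when
$x^n_q-x^n_{q'}$ converges. Put $t^n_0=0$, and for $j\ge1$ put $t^n_j=x^n_{q_j}$ for a
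fixed $q_j\in I_j$. Then
\[
\sigma^n=\sum_{j=0}^p\delta_{t^n_j}*\sigma^n_j,\qquad
\sigma^n_j=\sum_{q\in I_j}\alpha^n_q\,\delta_{x^n_q-t^n_j}.
\]
We have $|t^n_j-t^n_k|\to\infty$ for $j\ne k$, and $x^n_q-t^n_j$ has a limit $y_q$ for
$q\in I_j$.

\begin{lemma}\label{lem:clusters}
Let $\eta$ be a charge such that $\|\sigma^n-\eta\|\to E<\infty$. Assume either that
$\psi$ is mixing and $(\alpha^n)$ is bounded, or that $\psi$ is isotropic. After a further
extraction, there are distributions $T_j$ supported in $\{y_q:q\in I_j\}$ such that
$\sigma^n_j(f)\to T_j(f)$ for all smooth $f$, and
\begin{equation}\label{eq:split}
\|T_0-\eta\|^2+\sum_{j=1}^p\|T_j\|^2\le E^2.
\end{equation}
\end{lemma}

\begin{proof}
If continuous functions $F^n_j$ converge locally uniformly to $F_j$, then
\begin{equation}\label{eq:lsc}
\liminf_n\int\Big|\sum_je^{it^n_j\cdot\xi}F^n_j\Big|^2d\Lambda
\ge\sum_j\int|F_j|^2\,d\Lambda.
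\end{equation}
To see this, restrict the integrals to a compact subset of $\R^N\setminus\{0\}$. There
$\Lambda$ is finite, and the cross terms tend to zero by \eqref{eq:RL}. Then let the
compact set increase.

We claim that $L_n=\max_j|\sigma^n_j|_*$ is bounded. This is clear for bounded weights. In
the isotropic case, suppose that $L_n\to\infty$ along a subsequence. By (K) we may assume
that $\sigma^n_j/L_n\to U_j$ for each $j$, with $\max_j|U_j|_*=1$. We have
$\wh\eta/L_n\to0$ locally uniformly and $\|\sigma^n-\eta\|/L_n\to0$, so \eqref{eq:lsc}
gives $\sum_j\|U_j\|^2=0$. Since $\Lambda$ has full support, all the $U_j$ vanish, which
is a contradiction.

Now (K) provides the $T_j$. Inequality \eqref{eq:split} is \eqref{eq:lsc} with
$F^n_0=\wh{\sigma^n_0}-\wh\eta$ and $F^n_j=\wh{\sigma^n_j}$ for $j\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compact}}\label{pf:compact}

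\begin{proof}
The infimum $E$ is finite because $\eta$ is a target. Take a minimizing sequence with
$\alpha^n\to\alpha\in\Acal$. Lemma~\ref{lem:clusters} gives \eqref{eq:split} with
$T_j=\sum_{q\in I_j}\alpha_q\delta_{y_q}$. The masses of $T_0-\eta,T_1,\dots,T_p$ add up
to zero. By Lemma~\ref{lem:recapture}, there is a measure
$T=T_0+\sum_{j\in J}\delta_{z_j}*T_j$ of mass $m$ with $\|T-\eta\|\le E$.

The weights $\alpha_q$ of the unused clusters add up to zero. Placing all their nodes at
the origin, we can write $T=\delta_{\alpha,X}$, and this is a solution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unfold}}\label{pf:unfold}

\begin{proof}
We use \eqref{eq:polar}. By Lemma~\ref{lem:spectral},
$\int_{s>s_0}s^4\,d\lambda=\infty$ for every $s_0$.

\textbf{Item 1.} Suppose $T\ne0$ and write $\wh T(\xi)=\sum_jP_j(\xi)e^{iy_j\cdot\xi}$,
with polynomials $P_j$ and distinct points $y_j$. Let $k$ be the largest degree of the
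$P_j$, and let $P_{j,k}$ be the homogeneous part of degree $k$ of $P_j$. By (F),
\[
\lim_{s\to\infty}s^{-2k}\int|\wh T(su)|^2\,\theta(du)=\sum_j\int|P_{j,k}|^2\,d\theta>0.
\]
Since $\wh\eta$ is bounded, $\lambda([1,\infty))<\infty$ and $\|T-\eta\|<\infty$, it
follows that $\int_{s>1}s^{2k}d\lambda<\infty$. Hence $k\le1$.

\textbf{Item 2.} Translating $T$ and $\eta$, we may assume $y_1=0$. Write $\xi=su$ with
$|u|\le1$, and set
\[
w=v_1\cdot\xi,\qquad g(z)=1-\frac{\sin z}{z},\qquad\kappa(z)=\min(1,z^2).
\]
Then
\[
\wh{T_t}-\wh T=a_1(\cos tw-1)-iw\,g(tw),\qquad
\wh T-\wh\eta=iw+\sum_{j\ge2}i(v_j\cdot\xi)e^{iy_j\cdot\xi}+O(1).
\]
The last term is bounded because $\eta$ is a finite measure. We have
$|\cos tw-1|+|g(tw)|\le C\kappa(ts)$. Therefore, uniformly in $t,s,u$,
\begin{align*}
|\wh{T_t}-\wh\eta|^2-|\wh T-\wh\eta|^2
={}&-w^2\Big(1-\frac{\sin^2tw}{(tw)^2}\Big)\\
&-2\sum_{j\ge2}w\,(v_j\cdot\xi)\,g(tw)\cos(y_j\cdot\xi)+O\big((1+s)\kappa(ts)\big).
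\end{align*}
Let $\Phi_t(s)$ be the integral of this expression with respect to $\theta(du)$.

We have $1-(\sin z/z)^2\ge c\kappa(z)$ and $\kappa(zz')\ge\kappa(z)\kappa(z')$. The first
term therefore contributes at most $-c_0s^2\kappa(ts)$ to $\Phi_t(s)$, where
$c_0=c\int(v_1\cdot u)^2\kappa(v_1\cdot u)\,d\theta>0$.

The term of index $j\ge2$ contributes
\[
-2s^2\kappa(ts)\int H_{j,ts}(u)\cos(sy_j\cdot u)\,\theta(du),\qquad
H_{j,z}(u)=(v_1\cdot u)(v_j\cdot u)\frac{g(z\,v_1\cdot u)}{\kappa(z)}.
\]
The functions $H_{j,z}$ are uniformly bounded and continuous in $z$, and they have
pointwise limits as $z\to0$ and as $z\to\infty$. They thus form a relatively compact
subset of $L^1(\theta)$. Since $y_j\ne0$, fact (F) shows that the integral tends to zero
as $s\to\infty$, uniformly in $t$.

Consequently there is $s_0$ such that $\Phi_t(s)\le-\frac{c_0}2s^2\kappa(ts)$ for all
$s>s_0$ and all $t>0$. For $s\le s_0$, the same expansion gives
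$|\Phi_t(s)|\le C\kappa(ts)\le Ct^2s^2$. Integrating in $s$, we find
\[
\frac{\|T_t-\eta\|^2-\|T-\eta\|^2}{t^2}
\le C\int_{s\le s_0}s^2\,d\lambda-\frac{c_0}2\int_{s>s_0}s^2\min(t^{-2},s^2)\,d\lambda.
\]
By monotone convergence, the right-hand side tends to $-\infty$ as $t\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}, item 1}\label{pf:main1}

\begin{proof}
Let $E<\infty$ be the infimum, and apply Lemma~\ref{lem:clusters} to a minimizing
sequence. By \eqref{eq:split} and item 1 of Lemma~\ref{lem:unfold} (with the zero measure
in place of $\eta$ when $j\ge1$), each $T_j$ is a finite sum of Dirac masses and dipoles.

For such a distribution $T$, let $\ell(T)$ be the number of points in its support, where a
point carrying a nonzero dipole is counted twice. The function $\ell$ is subadditive and
translation invariant.

We have $\ell(T_j)\le|I_j|$. Indeed, suppose that $y=y_q$ for exactly one $q\in I_j$.
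Testing with a cutoff function around $y$ shows that $\alpha^n_q$ converges. Near $y$, the
limit $T_j$ is then a multiple of $\delta_y$. Thus a dipole requires at least two nodes.

The masses of $T_0-\eta,T_1,\dots,T_p$ add up to zero. Lemma~\ref{lem:recapture} and
\eqref{eq:split} give $T=T_0+\sum_{j\in J}\delta_{z_j}*T_j$ with
\[
\wh T(0)=m,\qquad\ell(T)\le Q,\qquad\|T-\eta\|\le E.
\]
Suppose that $T$ contains a dipole. Item 2 of Lemma~\ref{lem:unfold} removes it and
strictly lowers the error, while preserving the mass and not increasing $\ell$. After
finitely many such steps we obtain a measure of mass $m$, supported on at most $Q$ points,
with error less than $E$. This is impossible. Hence $T$ is itself a measure supported on
at most $Q$ points, and it is a solution.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}, item 2}\label{pf:main2}

\begin{proof}
By Lemma~\ref{lem:spectral}, $\int(|\xi|^2+|\xi|^4)\,d\Lambda<\infty$. In this proof a
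\emph{quantizer} is a measure of mass $m$ supported on at most $Q$ points.

\textbf{Step 1: coordinates near a collision.}
Consider parameters $p=(a,b,y,e,\zeta,(a_q,x_q)_{3\le q\le Q})$, where $a,b,a_q\in\R$,
$y,x_q\in\R^N$, $e$ is a unit vector, $\zeta\ge0$ and $a+\sum_qa_q=m$. With
$t=\sqrt\zeta$, define
\begin{equation}\label{eq:Sp}
S_p(f)=\frac a2\big(f(y+te)+f(y-te)\big)
+\frac b2\int_{-1}^1e\cdot\nabla f(y+ste)\,ds+\sum_{q=3}^Qa_qf(x_q).
\end{equation}
For $\zeta>0$ this is a quantizer, with weights $a/2\pm b/(2t)$ at $y\pm te$. Its Fourier
transform is
\[
\wh{S_p}(\xi)=e^{iy\cdot\xi}\Big(a\cos(t\,e\cdot\xi)
+ib\,(e\cdot\xi)\int_0^1\cos(st\,e\cdot\xi)\,ds\Big)+\sum_{q=3}^Qa_qe^{ix_q\cdot\xi}.
\]
For fixed $\xi$, this is continuously differentiable in $\zeta\ge0$, jointly with the other
parameters. For $p$ in a bounded set,
\begin{equation}\label{eq:dom}
|\wh{S_p}|\le C(1+|\xi|),\qquad|\partial_\zeta\wh{S_p}|\le C(|\xi|^2+|\xi|^3).
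\end{equation}

Fix distinct nonzero points $z_3,\dots,z_Q$. Let $p_*$ be given by $a=a_*:=m-Q+2$, $b=1$,
$y=0$, $e=e_1$, $\zeta=0$, $a_q=1$ and $x_q=z_q$. Then
\[
T_*:=S_{p_*}=a_*\delta_0+D_{e_1,0}+\sum_{q=3}^Q\delta_{z_q}.
\]
Letting $\zeta\downarrow0$ and using dominated convergence, we see that $T_*$ is a limit
in norm of quantizers.

\emph{Claim.} If quantizers $\sigma^n$ satisfy $\|\sigma^n-T_*\|\to0$, then along a
subsequence $\sigma^n=S_{p_n}$ with $p_n\to p_*$ and $\zeta_n>0$.

To prove the claim, apply Lemma~\ref{lem:clusters} with $\eta=T_*$. It gives $T_0=T_*$. So
at least one node converges to each $z_q$ and, as in Section~\ref{pf:main1}, at least two
converge to $0$. This accounts for all $Q$ nodes. We now test with cutoff functions and
their products with the coordinates. The weight near $z_q$ tends to $1$. The pair near $0$
has mass $a_n\to a_*$ and first moment tending to $e_1$, so its two nodes are eventually
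distinct. Write them as $y_n\pm t_ne^n$ and their weights as $a_n/2\pm b_n/(2t_n)$,
choosing the sign of the unit vector $e^n$ so that $b_n\ge0$. The first moment is
$a_ny_n+b_ne^n$, and $y_n,t_n\to0$. Hence $b_n\to1$ and $e^n\to e_1$, as claimed.

\textbf{Step 2: a perturbation that favors the collision.}
Let $G$ be a real Schwartz function with $\wh G\in C_c^\infty(\R^N\setminus\{0\})$, viewed
as a measure of mass zero. Put $f(x)=\int e^{ix\cdot\xi}\,\overline{\wh G}\,d\Lambda$. This
function is real and smooth, and $T(f)=\int\wh T\,\overline{\wh G}\,d\Lambda$ for every
real distribution $T$ with finite support.

If $T(f)=0$ for all such $G$, then $\wh T=0$ $\Lambda$-almost everywhere, and hence $T=0$.
By finite-dimensional duality, the derivatives of $f$ of order at most three at
$0,z_3,\dots,z_Q$ can be prescribed arbitrarily. Choose $G$ such that
\[
f(x)=-(e_1\cdot x)|x|^2+O(|x|^4)\ \text{ near }0,\qquad
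f(x)=-|x-z_q|^2+O(|x-z_q|^3)\ \text{ near }z_q.
\]

For $e$ close to $e_1$ and $x$ small, we have $e\cdot\nabla f(x)\le-|x|^2/2$. For $p$ close
to $p_*$, the second term of \eqref{eq:Sp} is therefore at most
$-\frac b2(|y|^2+t^2/3)$. The first term is $O((|y|+t)^3)$, and the last sum is
nonpositive. Thus there is a neighborhood $V$ of $p_*$ such that
\begin{equation}\label{eq:sign}
S_p(f)\le0=T_*(f)\quad\text{for }p\in V.
\end{equation}
By the claim, there is $\varepsilon>0$ such that every quantizer $\sigma$ with
$\|\sigma-T_*\|\le3\varepsilon\|G\|$ equals $S_p$ for some $p\in V$.

\textbf{Step 3: the targets.}
Define $\eta_n$ by $\wh{\eta_n}=e^{-|\xi|^2/n}\,\wh{T_*}+\varepsilon\wh G$. It is a target
of mass $m$ with a Schwartz density. Let $\eta_\infty=T_*+\varepsilon G$. By dominated
convergence, $\|\eta_n-\eta_\infty\|\to0$.

Suppose that every $\eta_n$ has an optimal quantizer $\sigma^n$. Since $T_*$ is a limit of
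quantizers, $\|\sigma^n-\eta_n\|\le\|T_*-\eta_n\|$. Hence
\begin{equation}\label{eq:near}
\|\sigma^n-\eta_\infty\|\le\varepsilon\|G\|+o(1).
\end{equation}
In particular $\|\sigma^n-T_*\|\le3\varepsilon\|G\|$ for large $n$. By \eqref{eq:sign},
\[
\|\sigma^n-\eta_\infty\|^2
=\|\sigma^n-T_*\|^2-2\varepsilon\,\sigma^n(f)+\varepsilon^2\|G\|^2
\ge\|\sigma^n-T_*\|^2+\varepsilon^2\|G\|^2.
\]
Together with \eqref{eq:near}, this gives $\|\sigma^n-T_*\|\to0$. By the claim, along a
subsequence $\sigma^n=S_{p_n}$ with $p_n\to p_*$ and $\zeta_n>0$.

By \eqref{eq:dom}, the $\zeta$-derivative of $|\wh{S_p}-\wh{\eta_n}|^2$ is bounded by
$C(|\xi|^2+|\xi|^4)$, uniformly in $n$ and in $p$ near $p_*$. This bound is
$\Lambda$-integrable. We may therefore differentiate under the integral, and optimality in
$\zeta$ gives
\[
0=\operatorname{Re}\int\partial_\zeta\wh{S_p}\big|_{p=p_n}\;
\overline{\big(\wh{S_{p_n}}-\wh{\eta_n}\big)}\,d\Lambda.
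\]
The same bound lets us pass to the limit:
\[
0=-\varepsilon\operatorname{Re}\int\Big(-\frac{a_*}2\xi_1^2-\frac i6\xi_1^3\Big)
\overline{\wh G}\,d\Lambda
=-\varepsilon\Big(\frac{a_*}2\partial_1^2f(0)+\frac16\partial_1^3f(0)\Big)=\varepsilon.
\]
This is a contradiction, so some $\eta_n$ has no optimal quantizer.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{pf:rigid}

\begin{proof}
Here $x_i$ denotes the $i$-th coordinate. Let $Z$ be the set of atoms of $\sigma$. The
bilinear form $(f,g)\mapsto\sigma(fg)$ is nondegenerate on $\R^Z$, and $1,x_1,\dots,x_N$
are orthonormal for it. Their orthogonal complement is nondegenerate and has dimension at
most one. It contains the functions
\[
q_{ij}=x_ix_j-\delta_{ij}-\sum_kM_{ijk}x_k.
\]
Hence $q_{ij}=B_{ij}w$ on $Z$, where $B$ is a symmetric matrix and
$\sigma(w^2)=\epsilon\in\{-1,1\}$. If the complement is trivial, we set $B=0$ and
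$\epsilon=1$. In either case,
\[
\sigma(x_ix_jx_kx_l)=\delta_{ij}\delta_{kl}+\sum_nM_{ijn}M_{kln}+\epsilon B_{ij}B_{kl}.
\]

The next step is the algebra behind the Beez--Killing rigidity theorem for hypersurfaces.
Rotate the coordinates so that $B=\operatorname{diag}(b_1,\dots,b_N)$. For $i\ne j$,
computing $\sigma(x_i^2\cdot x_j^2)=\sigma(x_ix_j\cdot x_ix_j)$ in both ways gives
$-\epsilon b_ib_j=1+O(\rho^2)$. In particular $B\ne0$ if $\rho_0$ is small. As $N\ge3$, a
third index $k$ is available, and
\[
b_i^2=\frac{(b_ib_j)(b_ib_k)}{b_jb_k}=-\epsilon\big(1+O(\rho^2)\big),\qquad
\frac{b_i}{b_j}=\frac{b_ib_k}{b_jb_k}=1+O(\rho^2).
\]
Thus $\sigma(w^2)=\epsilon=-1$, and $\sigma$ has a negative weight.

For $i\ne j$, the relations $q_{ij}=0$ and $q_{ii}=(b_i/b_j)q_{jj}$ read
\begin{equation}\label{eq:rel}
x_ix_j=L_{ij}(x),\qquad x_i^2=\frac{b_i}{b_j}x_j^2+L'_{ij}(x)+c_{ij}\qquad\text{on }Z.
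\end{equation}
Here $L_{ij}$ and $L'_{ij}$ are linear forms with coefficients $O(\rho)$, and
$c_{ij}=O(\rho^2)$.

Let $x\in Z\setminus\{0\}$, and let $x_i$ be a coordinate of largest modulus. The first
relation gives $|x_j|\le C\rho$ for $j\ne i$. The second then gives
$x_i^2\le C\rho^2+C\rho|x_i|$. Hence $|x|\le C\rho$. Since $\sigma(x_1^2)=1$, we must have
$\rho>0$.

Let $m_k=\max_{|\beta|=k}|\sigma(x^\beta)|$, and consider a monomial of degree $k\ge3$. If
it involves two distinct variables, we reduce it by the first relation in \eqref{eq:rel}.
If it is $x_i^k$, we apply the second relation, and then reduce the resulting monomial
$x_i^{k-2}x_j^2$ by the first. This gives $m_k\le C(\rho\,m_{k-1}+\rho^2m_{k-2})$. Since
$m_0=m_2=1$ and $m_1=0$, we obtain $m_k\le C\rho^{k-2}$ for $0\le k\le N+1$.

The image $\sigma'$ of $\sigma$ under $x\mapsto x/\rho$ is therefore supported in a fixed
ball, and $|\sigma'|_*\le C\rho^{-2}$, with $Q=N+2$. Let $g$ be $f$ minus its Taylor
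polynomial of degree three at $0$. On that ball, the $C^{N+1}$ norm of $g(\rho\,\cdot)$ is
at most $C\rho^4$ times the maximum in \eqref{eq:taylor}. Applying \eqref{eq:kergin} to
$\sigma(g)=\sigma'(g(\rho\,\cdot))$ proves \eqref{eq:taylor}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:proba}}\label{pf:proba}

\begin{proof}
The finite measure $|\xi|^2\Lambda$ has the smooth Fourier transform $\Delta\psi/2$. Hence
$\int|\xi|^k\,d\Lambda<\infty$ for every $k\ge2$. For a symmetric tensor $M$ we write
$M[\xi]=M(\xi,\dots,\xi)$.

\textbf{Step 1: limits of quantizers.}
For a positive definite matrix $\Sigma$, let
$T_\Sigma(f)=f(0)+\frac12\Sigma\cdot\nabla^2f(0)$, so that
$\wh{T_\Sigma}=1-\frac12\Sigma[\xi]$. Let $\nu$ be the uniform law on the $N+1$ vertices
of a simplex, chosen with mean $0$ and covariance $\Sigma$. Let $\nu_t$ be its image under
$x\mapsto tx$. The measure $(1-t^{-2})\delta_0+t^{-2}\nu_t$ has mass one and $N+2$ nodes,
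and its Fourier transform is $\wh{T_\Sigma}+O(t|\xi|^3)$. Letting $t\to0$, we see that the
infimum $E_\tau$ over free real weights satisfies
\begin{equation}\label{eq:upper}
E_\tau\le\|T_\Sigma-\mu_\tau\|\le C\big(|\Sigma-\tau^2I|+\tau^4\big).
\end{equation}
The second inequality follows from
$\wh{\mu_\tau}=1-\tau^2|\xi|^2/2+O(\tau^4|\xi|^4)$. In particular $E_\tau\le C\tau^4$.

Now consider any sequence $\tau\to0$ and measures $\sigma=\sigma_\tau$ of mass one,
supported on at most $N+2$ points, such that
\begin{equation}\label{eq:good}
\|\sigma-\mu_\tau\|=o(\tau^3).
\end{equation}
We shall show that, eventually, $\sigma$ has a negative weight and
$\|\sigma-\mu_\tau\|>E_\tau$. Both assertions of the proposition then follow by
contradiction, since minimizers would satisfy \eqref{eq:good}.

\textbf{Step 2: localization.}
Call a sequence $\varsigma=\varsigma_\tau$ of signed measures, each supported on at most
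$N+2$ points, \emph{flat} if
\[
\varsigma(x^\beta)=\mu_\tau(x^\beta)+o(\tau^{|\beta|})\quad\text{for }0\le|\beta|\le3.
\]
In that case $\varsigma/\varsigma(1)$ has mean $\bar x=o(\tau)$, covariance
$\Sigma=\tau^2(I+o(1))$ and third central moments $M=o(\tau^3)$. Lemma~\ref{lem:rigid}
applies to its image under $x\mapsto\Sigma^{-1/2}(x-\bar x)$, with $\rho$ comparable to
$|M|/\tau^3$. For small $\tau$, it shows that $M\ne0$, that $\varsigma$ has a negative
weight, and that
\begin{equation}\label{eq:flat}
\frac{\varsigma(f)}{\varsigma(1)}
=f(\bar x)+\tfrac12\Sigma\cdot\nabla^2f(\bar x)+\tfrac16M\cdot\nabla^3f(\bar x)
+O\Big(\frac{|M|^2}{\tau^2}\max_{4\le k\le N+1}\ \sup_{|x|\le1}|\nabla^kf|\Big).
\end{equation}

We show that $\sigma$ is flat. Choose an everywhere positive Schwartz function $\gamma$
with $\gamma(0)=1$ and with $\wh\gamma$ supported in the unit ball. For instance, take the
square of a nonzero real Schwartz function with spectrum in the ball of radius $1/2$,
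convolve it with a Gaussian, and normalize. The density of $\Lambda$ is bounded below on
the unit ball. Fourier inversion and the Cauchy--Schwarz inequality therefore give
\[
|(\sigma-\mu_\tau)(\gamma x^\beta)|\le C\|\sigma-\mu_\tau\|=o(\tau^3)
\quad\text{for }|\beta|\le3.
\]
By dominated convergence, $\mu_\tau(\gamma x^\beta)=\mu_\tau(x^\beta)+o(\tau^{|\beta|})$.
So $\gamma\sigma$ is flat.

Apply \eqref{eq:flat} to $\varsigma=\gamma\sigma$ and $f=x^\beta/\gamma$, noting that
$f=x^\beta+O(|x|^{|\beta|+1})$ near $0$. We obtain $\sigma(x_i)=o(\tau)$,
$\sigma(x_ix_j)=\tau^2\delta_{ij}+o(\tau^2)$ and $\sigma(x_ix_jx_k)=o(\tau^3)$. Hence
$\sigma$ is flat, and in particular it has a negative weight.

\textbf{Step 3: strict improvement.}
From now on $\bar x$, $\Sigma$ and $M$ refer to $\sigma$. Put
\[
D=|\bar x|+|M|>0,\qquad K=|\bar x|^2+\tau^{-2}|M|^2.
\]
Then $K=o(D)$ and $K\le\tau^{-2}D^2$. Apply \eqref{eq:flat} with $f(x)=e^{ix\cdot\xi}$, and
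use $e^{i\bar x\cdot\xi}=1+i\bar x\cdot\xi+O(|\bar x|^2|\xi|^2)$. This gives
\[
\wh\sigma=\wh{T_\Sigma}
+i\Big(\bar x\cdot\xi-\tfrac16M[\xi]-\tfrac12(\bar x\cdot\xi)\Sigma[\xi]\Big)+R,
\qquad|R(\xi)|\le CK|\xi|^2(1+|\xi|)^N.
\]
In particular $\|R\|_{L^2(\Lambda)}\le CK$.

The functions $\wh{T_\Sigma}$ and $\wh{\mu_\tau}$ are real. On the finite-dimensional space
of odd polynomials of degree at most three, the $L^2(\Lambda)$ norm is equivalent to the
norm of the coefficients. Hence, for some $c_1>0$ and small $\tau$,
\[
\|\operatorname{Im}(\wh\sigma-\wh{\mu_\tau})\|_{L^2(\Lambda)}
\ge c_1D-C\tau^2|\bar x|-CK\ge\tfrac12c_1D.
\]
By \eqref{eq:upper} we have $\|T_\Sigma-\mu_\tau\|=o(\tau^2)$, so
\[
\|\operatorname{Re}(\wh\sigma-\wh{\mu_\tau})\|^2_{L^2(\Lambda)}
\ge\|T_\Sigma-\mu_\tau\|^2-CK\|T_\Sigma-\mu_\tau\|
=\|T_\Sigma-\mu_\tau\|^2-o(D^2).
\]
Adding the two contributions, we conclude that for small $\tau$
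\[
\|\sigma-\mu_\tau\|^2\ge\|T_\Sigma-\mu_\tau\|^2+\big(\tfrac14c_1^2-o(1)\big)D^2>E_\tau^2.
\qedhere
\]
\end{proof}

\end{document}
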